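# Identification of Erasing Homomorphisms from a Single Random Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

An erasing homomorphism translates an ordered tree by renaming some labels and deleting the nodes that carry the others. Deciding whether one exists for a given pair of trees is NP-complete, even for strings. We consider instead one tree with random labels from an alphabet of size $q$, together with its translation. If the homomorphism is not close to one with a single output label, a polynomial time algorithm recovers all but an arbitrarily small fraction of its rules from $O(q)$ nodes. For strings, it also finds an exactly consistent homomorphism. From $(1/2+\varepsilon)q\ln q$ nodes, it recovers the rule of every label that occurs. Both sizes are optimal, the first up to a constant factor and the second including the constant $1/2$.

## 1 Introduction

A markup document is a labeled ordered tree, and many conversions of documents only rename some tags and strip others. Sakamoto, Arimura and Arikawa [8] modeled such conversions by *erasing homomorphisms*. They proved that deciding whether one pair of trees is explained by an erasing homomorphism is NP-complete, even for strings. They also gave a polynomial time algorithm for injective renamings of strings whose letters hardly interleave.

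Later work mapped the worst-case complexity of string morphism problems in detail [3] and found tractable classes of bounded treewidth [7]. These results require a small alphabet or a restricted arrangement of the letters. In general, with $q$ labels, one can try all $2^q$ sets of erased labels. We know of no earlier average-case analysis of the problem.

We ask *how large a single typical example must be before the rules can be read from it efficiently*. The homomorphism and the shape of the input tree are fixed, and the $n$ labels are drawn at random. The only condition on the homomorphism is that a constant fraction of the labels are neither erased nor sent to its most common output.

The difficulty is that the image of a node can initially be located only to within about $\sqrt n$ places. Informally, each occurrence of a label then gives a vote of bias $n^{-1/4}$ about its rule, so the $n/q$ votes become reliable only at $n\approx q^2$. We show that $n=O(q)$ suffices.

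Section 2 defines the problem. In Section 3, we turn an estimate of the rules that is almost entirely noise into an almost correct one. A coarse alignment of one piece of the example gives a weak estimate. This estimate aligns a second piece twice as finely, which gives a better estimate. The same two pieces are used through $\Theta(\log q)$ rounds.

In Section 4, the remaining errors are repaired. For $n\ge Cq$, the algorithm solves the search problem of [8] on random strings and recovers almost all rules on trees of any shape. For $n\ge(1/2+\varepsilon)q\ln q$, it recovers the rule of every occurring label (Theorem 4.1). For strings with $q\le n\le(1/2-\varepsilon)q\ln q$, no algorithm can do this, whatever its running time (Theorem 4.2).

Several ingredients have precedents. Alignment by signs of window sums is used for trace reconstruction by Holden, Pemantle, Peres and Zhai [6]. There the bits being aligned are already known, whereas here they are the unknowns. Reusing data through a union bound over short intermediate results is the description length method discussed by Dwork et al. [2]. Withdrawing poorly supported guesses and then searching small components follows the coloring algorithm of Alon and Kahale [1]. Our weak intervals are related to the self-matchings of Haeupler and Shahrasbi [5].

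## 2 Erasing Homomorphisms and Random Examples

### 2.1 The identification problem

Let $\Sigma$ be a known alphabet of $q$ letters, $\Gamma$ a linearly ordered output alphabet, and $\lambda$ the empty word. The root of every tree has a reserved label and is never changed. A string is a tree of depth 1.

**Definition 2.1** An *erasing homomorphism* is a map $h:\Sigma\to\Gamma\cup\{\lambda\}$. A letter $a$ is *erased* if $h(a)=\lambda$, and *kept* otherwise. The tree $h(T)$ is obtained by renaming each kept label $a$ to $h(a)$ and replacing each node with an erased label by the sequence of its children. We call $h$ *$\delta$-balanced* if, for every $b\in\Gamma$, at least $2\delta q$ letters are mapped outside $\{b,\lambda\}$.

Some such condition is necessary. If all kept letters have the same image, the translation of a string reveals only its length.

**Definition 2.2** Fix $h$ and an ordered tree with $n$ non-root nodes. Let $T$ be obtained by labeling these nodes independently and uniformly from $\Sigma$. The pair $(T,h(T))$ is a *random example* of size $n$.

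Let $W=W_1\cdots W_n$ and $Q$ list the non-root labels of $T$ and $h(T)$ in preorder. Deleting a node preserves the preorder of the others, so $Q=h(W)$. Our algorithm reads only $W$ and $Q$.

Throughout, $\delta>0$ is fixed and $h$ is $\delta$-balanced. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $q\to\infty$, uniformly in $h$, in the shape of $T$, and in $n$ within the stated range. Intervals $(x,x']$ consist of integers.

### 2.2 Colors

**Lemma 2.1** *The alphabet $\Gamma$ can be cut into an initial and a final segment, each of which receives at least $\delta q$ letters under $h$.*

Proof: Sort the $k\ge2\delta q$ kept letters by their images, and let $b$ be a median image. At least $\delta q$ letters have images below $b$, or at least $\delta q$ have images above $b$. Cut next to $b$ on that side. The segment containing $b$ receives at least $k/2$ letters. □

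Fix such a cut, and give its segments the *colors* $+$ and $-$. The color of $\lambda$ is $\lambda$. Let $\chi(a)$ be the color of $h(a)$. Let $p_+,p_-\ge\delta$ be the fractions of letters of colors $+$ and $-$, and put $p=p_++p_-$.

When an algorithm *guesses* a value, it tries all possibilities in turn. There will always be polynomially many, and we analyze the run in which the guesses are right. In particular, we guess $p_+$, $p_-$, and the restriction of the cut to the symbols of $Q$.

We use Freedman's inequality [4] in the following form. Suppose that martingale differences are bounded by $M$ in absolute value and their conditional variances sum to at most $A$. Then their sum exceeds $\sqrt{2Ax}+Mx$ in absolute value with probability at most $2e^{-x}$.

## 3 Approximating the Rules from a Single Example

In this section, we recover $\chi$ on most letters. All constants in $O(\cdot)$ depend only on $\delta$.

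### 3.1 Schedules

For $u,v:\Sigma\to\mathbb R$, put $\langle u,v\rangle=q^{-1}\sum_a u(a)v(a)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ also refer to the uniform probability measure on $\Sigma$.

Define $g(a)=p_-,\,-p_+,\,0$ when $\chi(a)=+,\,-,\,\lambda$, respectively. Then $|g|\le1$, $\langle g,1\rangle=0$, and $\sigma^2:=\langle g,g\rangle=p_+p_-p\ge2\delta^3$. Every $u$ has an orthogonal decomposition
$$u=\langle u,1\rangle+\alpha(u)\,g+u^\perp,\qquad \alpha(u)=\langle u,g\rangle/\sigma^2 .$$
Note that $\|u-u^\perp\|_\infty=O(\|u\|_1)$.

A *piece* is a uniformly random word $V\in\Sigma^m$, given with its image. Here $m$ is a power of 4 and $\rho=m/q\ge1$. Let $z_j$ be the value of $g$ on the $j$-th kept letter of $V$, and let $z_j=0$ if there is no such letter. The numbers $z_j$ can be read from the image.

Let $K$ be a power of 2, fixed in Lemma 3.2. A *scale* is a power of two $s\ge K$ such that $B:=m/s^2\ge\log_2m$. At scale $s$, divide $(0,m]$ into $B$ *blocks* of length $s^2$, and divide each block into *windows* of length $w=Ks$.

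**Definition 3.1** A *schedule* at scale $s$ is an integer vector $\pi=(d_1,\dots,d_B)$ with $d_1=0$ and $\sum_b|d_{b+1}-d_b|\le2B$. It assigns to a window $(x,x+w]$ of block $b$ the interval
$$J=\big(\lfloor px\rfloor+sd_b,\ \lfloor p(x+w)\rfloor+sd_b\big].$$
For $t$ in this window, let $y_\pi(t)\in\{1,-1\}$ be the sign of $\sum_{j\in J}z_j$, where zero has sign 1. The *vote* of $\pi$ is the function
$$u_\pi(a)=\rho^{-1}\sum_{t:\,V_t=a}y_\pi(t).$$

There are at most $2^B\binom{3B}{B}\le16^B$ schedules. For every $v$,
$$\langle u_\pi,v\rangle=\frac1m\sum_t y_\pi(t)\,v(V_t).\tag{1}$$
The contribution of block $b$ to (1) depends on $\pi$ only through $d_b$. Hence a schedule maximizing (1) is found in polynomial time by dynamic programming over $b$, $d_b$, and the variation used so far.

The next two lemmas say that no schedule correlates strongly with a fixed irrelevant function, while some schedule correlates with $g$.

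**Lemma 3.1** *Fix a scale, a function $v=v^\perp$, and $\Lambda\ge B$. With probability at least $1-e^{-\Lambda}$, every schedule satisfies*
$$|\langle u_\pi,v\rangle|=O\big(\|v\|_2\sqrt{\Lambda/m}+\|v\|_\infty\Lambda/m\big).$$

Proof: Generate $V$ as follows. First draw an infinite sequence of independent colors $\pm$, with probabilities $p_\pm/p$. Then, for each $t$, take a uniform erased letter with probability $1-p$, and otherwise take a uniform letter of the next unused color. The resulting word is uniform.

Condition on the entire color sequence. Since $\langle v,g\rangle=0$, the function $v$ has the same mean on the two colors. Thus the conditional mean of $v(V_t)$, given also the earlier letters, is $\langle v,1\rangle=0$. The conditional law of $V_t$ has density at most $1/\delta$ with respect to the uniform law. Hence the conditional variance is at most $\|v\|_2^2/\delta$.

For a schedule $\pi$ and $0\le\ell\le m$, compute the signs $y_\pi(t)$ as if the image consisted of the first $\ell$ colors. These signs are constants under our conditioning, so Freedman's inequality applies to (1). Use it with $x=6\Lambda$ for all pairs $(\pi,\ell)$. The total failure probability is at most
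$$2(m+1)16^Be^{-6\Lambda}\le4\cdot32^Be^{-6\Lambda}\le e^{-\Lambda}.$$
One value of $\ell$ gives the actual signs. □

**Lemma 3.2** *There are $K$, $s_*\ge4$ and $\beta>0$, depending only on $\delta$, with the following property. At each scale $s\ge s_*$, with probability $1-O(1/B)$, some schedule satisfies $\alpha(u_\pi)\ge\beta/\sqrt s$.*

Proof: Let $\varphi(t)$ count the kept letters among $V_1,\dots,V_t$, and put $\Delta(t)=\varphi(t)-pt$. Let $d_b$ be an integer nearest to $\Delta((b-1)s^2)/s$. Then
$$|d_{b+1}-d_b|\le1+|\Delta(bs^2)-\Delta((b-1)s^2)|/s.$$
The last terms are independent and have second moments at most $1/4$. By Chebyshev's inequality, $\pi=(d_b)$ is a schedule with probability $1-O(1/B)$. The signs of Definition 3.1 make sense in either case.

For a window, let $G$ be the sum of $g(V_t)$ over it, and let $y$ be its assigned sign. By (1), $m\sigma^2\alpha(u_\pi)$ is the sum of $yG$ over all windows.

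Fix a block $(x_0,x_0+s^2]$ and condition on the letters before it. This fixes $d_b$, and $|px_0+sd_b-\varphi(x_0)|\le s/2$. Let $L=(\varphi(x_0),\varphi(x_0+s^2)]$. For a window $(x,x+w]$ in the block, put
$$I=(\varphi(x),\varphi(x+w)],\qquad Z=\sum_{j\in J\cap L}z_j .$$
Define $X=-|G|$ for the first and last windows of the block. For the other, *inner*, windows define
$$X=|G|-2|G-Z|-2|G|\cdot\mathbf 1[J\not\subseteq L].$$
In all cases $yG\ge X$, and $X$ does not depend on later blocks. We bound its three terms for an inner window.

First, $\mathbb EG^2=\sigma^2w$ and $\mathbb EG^4\le3w^2$. Hölder's inequality gives $\mathbb E|G|\ge\sigma^3\sqrt w/2$.

Second, corresponding endpoints of $I$ and $J$ have expected distance at most $s/2+s/2+1\le2s$. Given the kept positions of the block, $G-Z$ is a signed sum of at most $|I\triangle J|$ independent centered variables bounded by 1. Thus $\mathbb E(G-Z)^2\le4s=4w/K$.

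Third, suppose $pK\ge2$. The left endpoint of $J$ is at least $\varphi(x_0)$, and its right endpoint is at most $\varphi(x_0)+ps^2-pw/2$. Chebyshev's inequality gives $\Pr[J\not\subseteq L]\le(pK)^{-2}$.

By the Cauchy–Schwarz inequality, for sufficiently large $K$,
$$\mathbb EX\ge\sqrt w\left(\frac{\sigma^3}2-\frac4{\sqrt K}-\frac2{pK}\right)\ge\frac{\sigma^3\sqrt w}4 .$$
The two outer windows have $\mathbb EX\ge-\sqrt w$. A block has $k=s/K$ windows. If $s_*$ is large, the sum of $X$ over the block therefore has conditional mean at least $k\sigma^3\sqrt w/8$. Its conditional second moment is $O(k^2w)$.

The block sums, minus their conditional means, are martingale differences. By Chebyshev's inequality, the total is at least $Bk\sigma^3\sqrt w/16$ with probability $1-O(1/B)$. Since $Bk=m/w$, we obtain $\alpha(u_\pi)\ge\sigma/(16\sqrt{Ks})$. Take $\beta=\delta^2/(16\sqrt K)$. □

Let $\bar u_\pi$ be $u_\pi$ with its values clipped to $[-\lceil\sqrt s\rceil,\lceil\sqrt s\rceil]$. Put $\kappa=\rho^{-1/2}+s^{-1}$.

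**Lemma 3.3** *At each scale $s\ge4$, with probability $1-O(1/q)-e^{-B}$, every schedule satisfies*
$$\|u_\pi^\perp\|_1=O(\kappa),\qquad\|\bar u_\pi^\perp\|_2=O(\sqrt\kappa),\qquad\alpha(\bar u_\pi)\ge\alpha(u_\pi)-O\big(1/(\rho\sqrt s)\big).$$

Proof: We have $\|u_\pi^\perp\|_1=\max_f\langle u_\pi,f^\perp\rangle$, where $f$ ranges over $\{1,-1\}^\Sigma$. Each $f^\perp$ is bounded by $O(1)$. Apply Lemma 3.1 to all $2^q$ functions with $\Lambda=q+B$. This proves the first bound, with failure probability at most $e^{-B}$.

Let $N_a$ count the occurrences of $a$ in $V$, and put $\nu(a)=N_a/\rho-1$. The events $V_t=V_{t'}$, for $t<t'$, are pairwise independent. It follows that $\|\nu\|_2^2=qm^{-2}\sum_aN_a^2-1$ has mean at most $1/\rho$ and variance at most $2/(q\rho^2)$. Hence $\|\nu\|_2^2\le2/\rho$ with probability $1-O(1/q)$.

Now $|u_\pi|\le1+\nu$ and $\|u_\pi\|_1\le1$, so $|u_\pi^\perp|\le O(1)+|\nu|$. Consequently,
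$$\|u_\pi^\perp\|_2^2\le O(\|u_\pi^\perp\|_1)+\|u_\pi^\perp\|_2\|\nu\|_2 ,$$
which gives $\|u_\pi^\perp\|_2=O(\sqrt\kappa)$. Finally,
$$|u_\pi-\bar u_\pi|\le\max(0,\nu+1-\sqrt s)\le\min(|\nu|,\nu^2/\sqrt s).$$
The two terms of this minimum give the second and third bounds, respectively. □

### 3.2 The refinement algorithm

Figure 1 gives the algorithm. Its constants $R$ and $s_0$ are chosen in the proof below, with $s_0\ge\max(s_*,K)$ a power of 2.

> **Procedure** *Refine*
>
> 1. Let $m$ be the power of 4 in $[Rq,4Rq)$. Take $W_1\cdots W_m$ and $W_{m+1}\cdots W_{2m}$ as two pieces, and guess the lengths of their images.
> 2. Let $s$ be the largest scale. Guess a schedule $\pi$ for the first piece at scale $s$.
> 3. **While** $s>s_0$: on the other piece, find a schedule $\pi'$ at scale $s/2$ maximizing $\langle u_{\pi'},\,\bar u_\pi-\langle\bar u_\pi,1\rangle\rangle$. Move to that piece, and set $\pi:=\pi'$ and $s:=s/2$.
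> 4. Guess two thresholds. Return the map that assigns $+$, $\lambda$ or $-$ to $a$ according as $u_\pi(a)$ lies above, between or below them.

Figure 1: Approximating the colors by alternating between two pieces

**Theorem 3.1** *For every $\xi>0$, there are $R$ and $s_0$ with the following property. For $n\ge8Rq$, Refine runs in polynomial time, and w.h.p. one of its outputs differs from $\chi$ on at most $\xi q$ letters.*

Proof: At the largest scale, $B<4\log_2m$, so Step 2 has at most $m^{16}$ choices. Step 4 has at most $(q+1)^2$ different outcomes. Thus the running time is polynomial.

We first establish events that hold for all schedules, so that the adaptive choices of the algorithm need no further probability estimates.

Condition on one piece. For each of its schedules $\pi$ at scale $s$, the function $\bar u_\pi^\perp$ is then fixed. Apply Lemma 3.1 to this function and the other piece, at scale $s/2$ with $\Lambda=4B$. The union over $\pi$ has failure probability at most $16^Be^{-4B}\le e^{-B}$. Together with Lemma 3.3 and $\|\bar u_\pi^\perp\|_\infty=O(\sqrt s)$, this gives
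$$|\langle u_{\pi'},\bar u_\pi^\perp\rangle|=O(\sqrt\kappa/s+s^{-3/2})=O(\sqrt\kappa/s)\quad\text{for all }\pi,\pi'.\tag{2}$$
The values of $B$ grow geometrically from at least $\log_2m$. Hence w.h.p. (2) and the conclusions of Lemmas 3.2 and 3.3 hold for both pieces at all scales used. Assume this.

We show that the algorithm maintains
$$\alpha(u_\pi)\ge\frac{\beta}{2\sqrt s}.\tag{3}$$
By Lemma 3.2, some guess in Step 2 satisfies (3). If (3) holds and $R$ is large, Lemma 3.3 gives $\alpha(\bar u_\pi)\ge\beta/(4\sqrt s)$. The quantity maximized in Step 3 equals
$$\sigma^2\alpha(\bar u_\pi)\,\alpha(u_{\pi'})+\langle u_{\pi'},\bar u_\pi^\perp\rangle .$$
Compare the maximizer with the schedule supplied by Lemma 3.2. By (2),
$$\alpha(u_{\pi'})\ge\frac{\beta}{\sqrt{s/2}}-O\!\left(\frac{\sqrt\kappa}{\sqrt s}\right).$$
Since $\kappa\le R^{-1/2}+s_0^{-1}$, this proves (3) at scale $s/2$ whenever $R$ and $s_0$ exceed constants depending only on $\delta$.

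At the end, the possible values of $u_\pi-u_\pi^\perp$ on the three colors are separated by at least $\delta\beta/(2\sqrt{s_0})$. Thresholds at their midpoints classify $a$ correctly unless $|u_\pi^\perp(a)|\ge\delta\beta/(4\sqrt{s_0})$. By Lemma 3.3, the fraction of such letters is
$$O(\kappa\sqrt{s_0})=O\big(\sqrt{s_0/R}+s_0^{-1/2}\big).$$
Choose first $s_0$ and then $R$ so that this is at most $\xi$. □

## 4 Identifying the Rules Exactly

In this section, we repair the approximation. Fix $0<\varepsilon\le1/2$. Let $\gamma>0$ be sufficiently small in terms of $\delta$ and $\varepsilon$. Put $r=n/q$ and assume $r\ge C$, where $C$ is sufficiently large in terms of $\delta$, $\varepsilon$ and $\gamma$. For $S\subseteq\Sigma$, let $pos(S)=\{t:W_t\in S\}$.

### 4.1 Alignments

**Definition 4.1** An *alignment* is a sequence $c\in(\Gamma\cup\{\lambda\})^n$ whose concatenation is $Q$. Let $\varphi_c(t)$ count its nonempty entries up to position $t$. The *true alignment* is $c^*=(h(W_t))_t$, and we write $\varphi=\varphi_{c^*}$. An *excursion* of two alignments $c,c'$ is an interval $(x,x']$, with $x'\ge x+2$, such that $\varphi_c$ and $\varphi_{c'}$ agree at $x$ and $x'$ but nowhere between them.

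If $c_t\ne c'_t$ or $\varphi_c(t)\ne\varphi_{c'}(t)$, then $t$ lies in an excursion. At the first and last positions of an excursion, exactly one of the alignments has $\lambda$. Alignments are the paths from $(0,0)$ to $(n,|Q|)$ with steps $(1,0)$ and $(1,1)$, so all the optimizations over alignments below are shortest path computations.

A position $t$ *matches under the shift* $\tau\ne0$ if $W_t$ is erased, or if $Q$ has symbols of the same color at $\varphi(t)$ and $\varphi(t)+\tau$. In particular, suppose that $c_t$ and $c^*_t$ have the same color and $\tau=\varphi_c(t)-\varphi(t)\ne0$. Then $t$ matches under $\tau$. Put $\theta=(1-\delta/2)^{1/2}$.

**Lemma 4.1** *Let $|S|\le\delta q/2$, and condition on $pos(S)$ and the letters there. Fix a set $A$ of other positions, with a nonzero shift for each. All positions of $A$ match with probability at most $\theta^{|A|}$.*

Proof: The remaining letters are independent, and each takes either color $\pm$ with probability at least $\delta/2$. Suppose that at least half the shifts are negative, and reveal $W$ from left to right. When a position with a negative shift is reached, the symbol it would have to match is already known or does not exist. The position therefore fails with conditional probability at least $\delta/2$. If at least half the shifts are positive, reveal $W$ from right to left. □

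**Definition 4.2** An interval $I=(x,x']$ with $|I|\ge1/\gamma$ is *weak* if some alignment $c$ satisfies the following conditions.

- $|\varphi_c(x)-\varphi(x)|\le|I|$.
- For all but at most $3\gamma|I|$ positions $t\in I$, the entries $c_t,c^*_t$ have the same color and $\varphi_c(t)\ne\varphi(t)$.

**Definition 4.3** Let $Y$ be a set of positions. An element $t\in Y$ is *crowded* if some interval $I\ni t$ contains at least $\gamma|I|$ elements of $Y\setminus\{t\}$. Let $cl(Y)$ count the pairs of consecutive elements of $Y$ at distance at most $2/\gamma$.

A minimal subcover of a finite family of intervals splits into two families of disjoint intervals. An interval witnessing crowding and containing $d$ elements of $Y$ contains at least $(d-1)/2\ge d/4$ of the pairs counted by $cl(Y)$. Hence
$$Y\text{ has at most }8\,cl(Y)\text{ crowded elements.}\tag{4}$$

**Lemma 4.2** *With high probability, the following hold.*

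*(a) The weak intervals cover at most $\gamma^3n$ positions.*

*(b) Every $S\subseteq\Sigma$ satisfies $\big||pos(S)|-r|S|\big|\le\gamma^4n$.*

*(c) Every nonempty $S$ with $|S|\le\gamma^2q$ satisfies $cl(pos(S))<r|S|/100$.*

Proof: (a) In a weak interval of length $\ell$, the shift $\varphi_c-\varphi$ changes only at exceptional positions. Specify its initial value, the exceptional positions, and its changes there. There are at most $(2\ell+1)(e/\gamma)^{3\gamma\ell}$ specifications. For small $\gamma$ and $\ell\ge1/\gamma$, this number times $\theta^{(1-3\gamma)\ell}$ is at most $\theta^{\ell/2}$.

By Lemma 4.1 with $S=\emptyset$, given disjoint intervals of total length $N$ are therefore all weak with probability at most $\theta^{N/2}$. If (a) fails, such a family exists with $N\ge\gamma^3n/2$. The probability of this is at most
$$\theta^{\gamma^3n/8}\Big(1+\sum_{\ell\ge1/\gamma}\theta^{\ell/4}\Big)^n,$$
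which is exponentially small in $n$ for small $\gamma$.

(b) Hoeffding's inequality bounds the failure probability by $2^{q+1}e^{-2\gamma^8n}$.

(c) Let $|S|=k$ and $\mu=k/q\le\gamma^2$. Failure gives $j=\lceil rk/200\rceil$ disjoint pairs in $pos(S)$, each at distance at most $2/\gamma$. For small $\gamma$, its probability is at most
$$\frac{(2n\mu^2/\gamma)^j}{j!}\le(400e\mu/\gamma)^j\le\mu^{rk/800}.$$
There are at most $(e/\mu)^k\le\mu^{-2k}$ sets of size $k$. For $r\ge2400$, the total is at most $\sum_{1\le k\le\gamma^2q}(k/q)^k=o(1)$. □

We call $W$ *typical* if (a), (b) and (c) hold.

**Lemma 4.3** *Let $W$ be typical, and let $\chi':\Sigma\to\{+,-,\lambda\}$ differ from $\chi$ on at most $\gamma^4q$ letters. Let $c$ be an alignment minimizing the number of $t$ for which the color of $c_t$ is not $\chi'(W_t)$. Then the union $D$ of the excursions of $c,c^*$ has size at most $5\gamma^3n$.*

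Proof: By (b), $c^*$ has at most $2\gamma^4n$ disagreements with $\chi'$. Thus $c$ and $c^*$ differ in color at no more than $4\gamma^4n$ positions. The excursions $I$ with at least $\gamma|I|$ color differences have total length at most $4\gamma^3n$. Every other excursion has color differences at both ends, so it has length greater than $2/\gamma$ and is weak. Apply (a). □

### 4.2 The identification algorithm

Given $c$ as in Lemma 4.3, let $f(a)$ be a most frequent value of $c_t$ on $pos(\{a\})$, chosen arbitrarily if $a$ does not occur. Put $X_0=\{t:c_t\ne f(W_t)\}$. We next find a small set $U$ containing every letter on which $f$ is wrong.

**Definition 4.4** Given $U\subseteq\Sigma$, put $X=X_0\cup pos(U)$. A position $t\notin X$ is *firm* if the following holds for every alignment $c'$ with $c'_t\ne c_t$. The excursion $I$ of $c,c'$ containing $t$ has at least $\gamma|I|$ positions outside $X\cup\{t\}$ at which $c$ and $c'$ differ.

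Firmness is tested by one shortest path computation for each interval $I\ni t$. The procedure *Withdraw* starts with $U=\emptyset$. While some letter outside $U$ has fewer than $r/2$ firm occurrences, it adds one such letter to $U$.

**Lemma 4.4** *Under the assumptions of Lemma 4.3, for large $q$, Withdraw ends with $|U|\le\gamma^2q$, and $f=h$ outside $U$.*

Proof: Among all maps on $\Sigma$, the map $f$ has the fewest disagreements with $c$. Comparing it with $h$ gives $|X_0|\le|D|$. Thus $F=X_0\cup D$ has size at most $10\gamma^3n$. The set $S_0=\{a:f(a)\ne h(a)\}$ satisfies $pos(S_0)\subseteq F$. By (b), $|S_0|\le11\gamma^3q\le\gamma^2q$.

Suppose that $U$ reaches size $k=\lfloor\gamma^2q\rfloor$. For this $U$, put $Y=pos(U)\cup F$. Let $t\in pos(U)\setminus F$ be neither crowded in $Y$ nor in a weak interval. We claim that $t$ was firm just before $W_t$ was added to $U$.

At that time, $X\subseteq Y\setminus\{t\}$. Suppose that $c'$ and $I=(x,x']$ violated firmness. Then each of the following sets has fewer than $\gamma|I|$ elements:
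$$I\cap(Y\setminus\{t\}),\qquad\{t'\in I\setminus(X\cup\{t\}):c'_{t'}\ne c_{t'}\}.$$
An end position of $I$ other than $t$ belongs to one of them, so $\gamma|I|>1$. Together with $t$, they contain fewer than $3\gamma|I|$ positions.

Every other $t'\in I$ lies outside $D$ and satisfies $c'_{t'}=c_{t'}=c^*_{t'}$. It is not the last position of $I$, so $\varphi_{c'}(t')\ne\varphi_c(t')=\varphi(t')$. Moreover, $\varphi_{c'}(x)=\varphi_c(x)$ and $\varphi_c(t)=\varphi(t)$ give $|\varphi_{c'}(x)-\varphi(x)|\le|I|$. Thus $I$ is weak, a contradiction. This proves the claim.

We have $cl(Y)\le cl(pos(U))+2|F|$. By (4) and typicality, the claim applies to at least
$$rk-8rk/100-O(\gamma^3n)>rk/2$$
positions, since $rk\ge\gamma^2n/2$. But each of the $k$ letters had fewer than $r/2$ firm occurrences when it was added. Hence $U$ never reaches size $k$.

Now let $U$ be final, and suppose that $S=S_0\setminus U$ is nonempty. A firm position $t\in pos(S)$ has $c_t=f(W_t)\ne c^*_t$. Apply firmness with $c'=c^*$. Every difference between $c$ and $c^*$ outside $X$ lies in $pos(S)$, so $t$ is crowded in $pos(S)$. There are at least $r|S|/2$ such positions, contrary to (4) and (c). □

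Next, let $U$ be any set outside which $f=h$. An alignment is *feasible* if its entry at $t$ is $f(W_t)$ for every $t\notin pos(U)$. In particular, $c^*$ is feasible. A point $x\in\{0,\dots,n\}$ is *fixed* if all feasible alignments $c$ have the same value $\varphi_c(x)$.

If $t\in pos(U)$ and both $t-1$ and $t$ are fixed, all feasible alignments have entry $h(W_t)$ at $t$. The procedure *Reduce* assigns this value to $f(W_t)$, removes $W_t$ from $U$, and repeats while possible. It then drops the letters of $U$ that do not occur in $W$.

**Definition 4.5** After *Reduce*, a *cell* is an interval $(x,x']$ between consecutive fixed points with $x'\ge x+2$. Join two letters of $U$ if they occur in a common cell. The connected components of this graph are called *components*.

Every position of $pos(U)$ lies in a cell. The first and last positions of a cell belong to $pos(U)$, since feasible alignments disagree there.

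**Lemma 4.5** *With high probability, the following holds for every initial $U$ with $|U|\le\gamma^2q$ and $f=h$ outside $U$. All components have at most $\log_2q$ letters. If $r\ge(1/2+\varepsilon)\ln q$, there are no components.*

Proof: We derive from a component $S$ a certificate that does not mention $U$. Put $k=|S|$ and $\mu=k/q$. The cells of $S$ divide $pos(S)$ into consecutive groups, of sizes $d_1,d_2,\ldots\ge2$. Connectivity gives
$$\sum_i(d_i-1)\ge k':=\max(k-1,1).\tag{5}$$

Let $\tau^+(x)$ and $\tau^-(x)$ be the maximum and minimum of $\varphi_c(x)-\varphi(x)$ over feasible $c$. They vanish at fixed points and change only at positions of $pos(U)$, by at most 1 each time. In a cell containing $d$ positions of $pos(S)$, there are thus at most $9^d$ possibilities for these two functions.

At any other position $t$ of the cell, one of $\tau^+(t),\tau^-(t)$ is nonzero. Take the first nonzero one. It is attained by a feasible alignment, which agrees with $c^*$ at $t$, so $t$ matches under this shift.

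The certificate consists of the groups and these functions. Suppose that it specifies $N$ positions of $pos(S)$ and $N'$ other positions inside cells. By Lemma 4.1, it is valid with probability at most
$$\mu^N(1-\mu)^{n-N}\theta^{N'}\le e^{-rk}(2\mu)^N\theta^{N'}.$$

Consider the factor contributed by one group of size $d$. Summed over its starting position, its gap lengths, and the two functions, this factor is at most $n(M\mu)^d$, where $M=18/(1-\theta)$. To use (5), give the group the additional weight $(\gamma/\mu)^{d-1}$. Its total weight is at most
$$\sum_{d\ge2}n(M\mu)^d(\gamma/\mu)^{d-1}\le2M^2\gamma\,rk\le\varepsilon rk/4 .$$
The total weight of all sets of groups is at most the exponential of this number. Since $\gamma/\mu\ge1$, the set $S$ has a valid certificate with probability at most
$$(\mu/\gamma)^{k'}e^{-(1-\varepsilon/4)rk}.$$

For $k\ge2$, summing over at most $(e/\mu)^k$ sets gives at most
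$$q(e/\gamma)^ke^{-(1-\varepsilon/4)rk}\le q\,e^{-(1-\varepsilon/2)rk}.$$
The sum over $k>\log_2q$ is $o(1)$. If $r\ge(1/2+\varepsilon)\ln q$, the sum over all $k\ge2$ is $o(1)$, because $(1-\varepsilon/2)(1+2\varepsilon)>1$. In that case the sets with $k=1$ contribute at most $\gamma^{-1}e^{-(1-\varepsilon/4)r}=o(1)$. □

Figure 2 gives the whole algorithm.

> **Algorithm** *Identify*
>
> **For** each guess of the cut and of $p_\pm$, and each output $\chi'$ of *Refine* with $\xi=\gamma^4$:
>
> 1. Compute $c$ as in Lemma 4.3 and the map $f$. Run *Withdraw* and *Reduce*.
> 2. Abandon this run if no alignment is feasible or some component has more than $\log_2q$ letters.
> 3. For each component, try all sets of erased letters in it. Choose values of $f$ on the component that map each of its cells $(x,x']$ to the factor of $Q$ delimited by the fixed values at $x$ and $x'$.
> 4. **If** $f(W)=Q$, **return** $f$.

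Figure 2: Identifying an erasing homomorphism from one example

In Step 3, a set of erased letters determines the symbol that every kept position must produce. It is therefore easy to test whether suitable values exist. Since a run with wrong guesses may also return a solution, we need one more lemma.

**Lemma 4.6** *With high probability, every $\chi':\Sigma\to\{+,-,\lambda\}$ with $\chi'(W)=\chi(W)$ differs from $\chi$ on at most $\gamma^4q$ letters.*

Proof: Fix a map $\chi'$ that differs on more letters. If it gives one of the colors $\pm$ to fewer than $\delta q/2$ letters, Hoeffding's inequality shows that this color has equal counts in the two images with probability $e^{-\Omega(n)}$.

Otherwise, reveal $W$ from the left, and suppose that one of the two current images is a prefix of the other. If it is a proper prefix, the next letter creates a mismatch with probability at least $\delta/2$. If the images are equal, then with probability at least $\gamma^4$ the next letter creates a mismatch or a proper prefix. Hence the final images agree with probability at most $(1-\gamma^4\delta/2)^{\lfloor n/2\rfloor}$.

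For large $C$, a union bound over $3^q$ maps finishes the proof. □

**Theorem 4.1** *For every $\delta>0$ and $0<\varepsilon\le1/2$, there is $C$ such that the following holds. Let $h$ be $\delta$-balanced and $n\ge Cq$. On a random example of size $n$ and any shape, Identify runs in polynomial time, and w.h.p.:*

*(i) It returns an erasing homomorphism $h'$ with $h'(W)=Q$. For a string $T$, this means $h'(T)=h(T)$.*

*(ii) Every erasing homomorphism $h'$ with $h'(W)=Q$ differs from $h$ on at most $\varepsilon q$ letters.*

*(iii) If $n\ge(1/2+\varepsilon)q\ln q$, every such $h'$ agrees with $h$ on all letters occurring in $T$.*

Proof: There are polynomially many runs, and Step 3 tries at most $q$ sets per component. This gives the time bound. Assume the conclusions of Theorem 3.1 and Lemmas 4.2, 4.5 and 4.6.

(i) Consider a run in which the cut is right and $\chi'$ has at most $\gamma^4q$ errors. By Lemmas 4.4 and 4.5, it reaches Step 3 with $f=h$ outside $U$. Each component has a solution, namely the restriction of $h$. Different components share no cell and no unassigned letter, and positions outside cells already have their correct images. Thus any choice of solutions gives $f(W)=Q$.

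(ii) Let $h'(W)=Q$. By Lemma 4.6, the colors of $h'$ differ from $\chi$ on at most $\gamma^4q$ letters. The alignment $c=(h'(W_t))_t$ agrees with these colors everywhere, so Lemma 4.3 applies to it. The set $U=\{a:h'(a)\ne h(a)\}$ has $pos(U)\subseteq D$. By Lemma 4.2(b), $|U|\le6\gamma^3q\le\gamma^2q\le\varepsilon q$.

(iii) Start *Reduce* with this set $U$. Both $c$ and $c^*$ are feasible, and they differ at every position of $pos(U)$. Hence no occurring letter is removed. If a letter of $U$ occurred in $W$, there would be a component, contrary to Lemma 4.5. □

In particular, the whole of $h$ is recovered w.h.p. when $n/q-\ln q\to\infty$, since then every letter occurs w.h.p.

### 4.3 Lower bounds

**Theorem 4.2** *Let $h_0$ be $\delta$-balanced and erase at least $\delta q$ letters. Let $h$ be $h_0$ composed with a uniformly random permutation of $\Sigma$, and let $T$ be a random string. The following hold for every algorithm, even one that knows $h_0$ and has unlimited time.*

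*(i) If $n\le\delta q/2$, the expected number of wrong rules is at least $\delta q/4$.*

*(ii) If $q\le n\le(1/2-\varepsilon)q\ln q$, the probability of recovering $h$ on all occurring letters is $o(1)$.*

Proof: (i) Reveal $h$ on all occurring letters. At least $q/2$ letters remain. Each is erased with conditional probability between $\delta/2$ and $1-\delta/2$, so every guess for it fails with probability at least $\delta/2$.

(ii) Fix $h$. Let $N$ count the odd $t<n$ such that $W_t$ is kept, $W_{t+1}$ is erased, and both letters occur only once in $W$. A given $t$ qualifies with probability
$$\zeta=p(1-p)(1-2/q)^{n-2}.$$
Two given values qualify together with probability at most
$$p^2(1-p)^2(1-4/q)^{n-4}\le(1+O(1/q))\,\zeta^2 .$$
Since $\mathbb EN=\Omega(q^{2\varepsilon})$, Chebyshev's inequality gives $N\ge q^{\varepsilon}$ w.h.p.

Exchanging the images of the two letters in any of these pairs leaves $Q$ unchanged. This gives $2^N$ different restrictions to the occurring letters, all equally likely given the example. Thus w.h.p. the true restriction has posterior probability at most $2^{-q^\varepsilon}$. Every algorithm consequently succeeds with probability at most $2^{-q^\varepsilon}+o(1)$. □

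## 5 Conclusion

We have shown that one random example of size linear in the alphabet suffices to recover almost all rules of a balanced erasing homomorphism in polynomial time, and to solve the corresponding search problem on strings. For strings with a constant fraction of erased letters, efficient recovery of all occurring rules becomes possible at $\frac12q\ln q$, the same size at which these rules become determined.

We have not optimized $C$ or the degree of the running time. Below the threshold, the output for a general tree is guaranteed to reproduce the preorder word of the translation, and it is open whether its shape can be reproduced as well. It is also open whether linear size suffices when the homomorphism is chosen after the example is seen, and what the right bounds are for strongly nonuniform labels.
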